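# LEVEL CORRELATIONS INDUCED BY A WHITE-NOISE POTENTIAL IN ERGODIC AND RATIONAL BILLIARDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H_0$ be the Dirichlet Laplacian of a planar billiard which is either ergodic or a rational polygon. We add Gaussian white noise of strength $\sigma$, smoothed at the wavelength or on a polynomially smaller scale, and possibly confined to a small disc. We prove that the ratios of consecutive spacings, averaged over the first $N$ levels, converge to those of the Gaussian orthogonal ensemble (GOE) if $\sigma\to\infty$, however slowly, with $\sigma\le N^{1/4-\delta}$. In this range the mean free path is much longer than the billiard, and at its lower end the matrix elements of the potential barely exceed the mean spacing. It follows that the spacing ratios of the renormalized Anderson Hamiltonian $-\Delta+\xi$ in such a domain tend to those of the GOE when first the energy and then the size of the domain go to infinity. The proof requires no knowledge of the density of states on small scales.

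## 1. Introduction

The simplest Hamiltonian with a deterministic and a random part is

$$H=H_0+V, \tag{1.1}$$

where $V$ is a rotation-invariant Gaussian matrix. Its density of states depends on $H_0$ [1]. Brézin and Hikami found, in the unitary case, that the correlations of nearby levels do not, once distances are measured in units of the local spacing [2]. They conjectured that the law of $V$ is immaterial as well. For mean-field matrices this has since been proved in many cases [3,4,5], mostly by following Johansson [6] and isolating a Gaussian component of $V$.

The perturbation which motivates the question is, however, a potential $V(x)$. It differs from a mean-field matrix in two respects.

a) Its matrix elements are strongly dependent. Their covariances are integrals of products of four eigenfunctions of $H_0$, which are unknown for a chaotic system.

b) A weak potential mixes few levels. On that scale Weyl's law says nothing about the spectrum of $H_0$, so the regularity assumed in theorems such as [7] cannot be checked.

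GOE statistics for random potentials are known in long thin boxes [8], on random regular graphs [9], and on lattice tori of dimension at least three [10]. The last result includes a local law and holds at fixed energy, but it requires a mean free path shorter than the system by a power of its size. In the opposite, ballistic, regime, weak disorder is used in physics to attach an ensemble to a chaotic system [11]. For randomly perturbed Anosov systems there are theorems on smoothed statistics [12], which do not resolve individual spacings. Here we treat individual spacings in the ballistic regime, down to a disorder whose matrix elements are a large constant times the mean spacing.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with piecewise smooth boundary, as in [13], and let $H_0=-\Delta$ with Dirichlet conditions. We assume the following, for some choice of Cartesian axes.

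**(C)** For every $x_0\in\Omega$, the closure in phase space of almost every billiard trajectory contains a direction of positive slope at $x_0$ and a direction of negative slope at $x_0$.

Ergodic billiards, such as those of Sinai and Bunimovich, satisfy (C), because almost every trajectory is dense. So do rectangles and all other rational polygons. There, almost every trajectory is dense in its invariant surface [14], which contains two directions that are mirror images in a given side.

For levels $E_1\le E_2\le\dots$ and $m\ge2$, the *block* $i$ is $(E_i,\dots,E_{i+m})$. Its *length* is $E_{i+m}-E_i$. Its *shape* is the point

$$\varsigma_i=\frac{(E_{i+1}-E_i,\ \dots,\ E_{i+m}-E_{i+m-1})}{E_{i+m}-E_i} \tag{1.2}$$

of the closed simplex $\Sigma_m$, defined arbitrarily if the length vanishes. Let $\mathrm{Sine}_1$ be the bulk limit of the GOE. It is a simple, stationary and ergodic point process. We write $\pi_m$ for the law of the shape of a block under its Palm measure. For $F$ continuous on $\Sigma_m$, put

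$$\mathcal D_N(H)=\mathbb E\,\Big|\frac1N\sum_{i\le N}F(\varsigma_i)-\int F\,d\pi_m\Big|. \tag{1.3}$$

Let $\xi$ be real white noise on $\mathbb R^2$. Let $\chi:\Omega\to[0,1]$ be measurable and equal to one on some disc; $\chi\equiv1$ is allowed. The potential is

$$V=\sigma\chi\,\xi_\kappa,\qquad \xi_\kappa=(1-\Delta/\kappa^2)^{-2}\xi . \tag{1.4}$$

**Theorem 1.** *Assume (C), and fix $\chi$, $F$ and $\delta,C_0,\varepsilon>0$. There is a constant $\sigma_0$ such that, whenever $\sigma=\sigma_N$ and $\kappa=\kappa_N$ satisfy*

$$\sigma_0\le\sigma\le N^{1/4-\delta},\qquad N^{1/2}\le\kappa\le N^{C_0}, \tag{1.5}$$

*one has $\limsup_{N\to\infty}\mathcal D_N(H_0+V)\le\varepsilon$. In particular $\mathcal D_N\to0$ if, in addition, $\sigma_N\to\infty$.*

At energy $\lambda^2\asymp N$ the mean spacing is of order one. The golden rule gives a level width of order $\sigma^2$ and a mean free path of order $\lambda/\sigma^2$. At the lower end of (1.5) the particle is therefore scattered only a bounded number of times before the Heisenberg time.

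Since $\sigma_0$ does not grow with $N$, the theorem also applies to a fixed operator. Let $\mathcal H_L=-\Delta+\xi$ be the renormalized Anderson Hamiltonian in $L\Omega$ with Dirichlet conditions [15,16].

**Theorem 2.** *If $\Omega$ satisfies (C), then for every $F$*

$$\lim_{L\to\infty}\ \limsup_{N\to\infty}\ \mathcal D_N(\mathcal H_L)=0 .$$

The proof takes literally the word "arbitrary" in the result of [2]. If universality holds for every deterministic part, we need not compute the covariance in a). It is enough to bound it from below by that of a GOE matrix, and to absorb the rest of the potential into $H_0$. Section 2 proves universality in this form, which disposes of b). Sections 3 and 4 give the lower bound, and Section 5 combines the two. The comparison of a diagonal Gaussian increment with a GOE matrix on a spectral window appears in [10], which builds on [9]. There it rests on a local law. Here it rests on a wave equation satisfied by products of solutions of the Helmholtz equation.

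Throughout, $\mathcal N(J)$ is the number of levels in $J$, and $tJ$ is the interval concentric with $J$ and $t$ times as long. Schatten norms are written $\|\cdot\|_q$.

## 2. Deterministic plus GOE: an arbitrary unperturbed spectrum

Let $\mathcal L$ be a finite-dimensional subspace of a real Hilbert space. A GOE matrix on $\mathcal L$ is the centred Gaussian symmetric operator $W$ with $\operatorname{Var}\operatorname{Tr}BW=2\|P_{\mathcal L}BP_{\mathcal L}\|_2^2$ for symmetric $B$. We consider $H=A+W$, where $A$ is deterministic, self-adjoint and bounded below, has compact resolvent, and has $\mathcal L$ in its domain. Let $\psi_i$ be the eigenvectors of $H$, and put

$$\mu(J)=\mathbb E\,\mathcal N(J),\qquad \mu^\perp(J)=\mathbb E\sum_{E_i\in J}\|P_{\mathcal L}^\perp\psi_i\|^2,\qquad n_i=\mathcal N([E_i-1,E_i+1]).$$

A block is *$(O,b)$-good* if its length exceeds $b$ and its shape lies in $O$. In this section $C$ denotes absolute constants.

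**Proposition 3.** *Let $0<\gamma<1$, and let $O\subset\Sigma_m$ be open with $\pi_m(O)>1-\gamma^4$. There are $M\ge m$, $b>0$ and $C_1\geq 1$, depending only on $\gamma$ and $O$, with the following property. If $R\ge1$ and the interval $I$ satisfies $|I|^2\ge C_1(1+\mu(3I)+\dim\mathcal L)$, then*

$$\mathbb E\,\#\{i:\ E_i\in I,\ M\le n_i\le R,\ \text{block } i\text{ is not }(O,b/R)\text{-good}\}\le C\gamma\,\mu(3I)+C_1\mu^\perp(3I). \tag{2.1}$$

We use the following known facts. Let $B_d$ be real symmetric $d\times d$ matrices of bounded norm whose spectral measures converge, and let $t_d\to t>0$. The spectral measure of $B_d+\sqrt{t_d/d}\,W$ converges [1] to a density $\rho_t$, which satisfies $\rho_t\le1/(\pi\sqrt t)$ and $|(\rho_t^3)'|\le C/t^2$ [17]. If $\rho_t(0)>0$, the eigenvalues multiplied by $d$ converge in law to $\mathrm{Sine}_1$ with intensity $\rho_t(0)$ [4, Corollary 2.6]. We first remove the bound on the norm.

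**Lemma 4.** *Let $O'$ be open with $\pi_m(O')>1-\varepsilon$. There is $L_0$ such that the following holds for every $u>0$, all $v\le v_0(u)$ and all $n\ge n_0(u,v)$. Let $X=B+W$ have size at most $n$, with $B$ any deterministic symmetric matrix. Let $G(X)$ count the blocks of $X$ which start in $(0,u/\sqrt n]$, have shape in $O'$, and have length between $1/(L_0\sqrt n)$ and $L_0u/\sqrt n$. Then*

$$\mathbb E\,G(X)\ge(1-\varepsilon)\frac u{vn}\,\mathbb E\,\mathcal N_X((0,v\sqrt n])-2\varepsilon. \tag{2.2}$$

*Proof.* Choose an open set $O''\Subset O'$ and a number $L_0$ such that a block of $\mathrm{Sine}_1$ at intensity one has shape in $O''$ and length in $(2/L_0,\varepsilon L_0/2)$ with Palm probability greater than $1-\varepsilon$.

Split the space into the spectral subspaces 1 and 2 on which $|B|\le T\sqrt n$ and $|B|>T\sqrt n$. Condition on $W_{12}$ and $W_{22}$. Their norms are at most $3\sqrt n$, except on an event which contributes $o(1)$ to the right side of (2.2).

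Now divide $X$ by $\sqrt n$, and put

$$X'=X_{11}-X_{12}X_{22}^{-1}X_{21}=B'+W_{11}/\sqrt n .$$

Here $B'$ is fixed by the conditioning, and $\|B'\|\le T+1$ for large $T$. For $0\le x\le1$, the Schur complement of $X-x$ lies between $X'-(1+CT^{-2})x$ and $X'-x$. Sylvester's law of inertia gives

$$\mathcal N_{X'}((0,x])\le\mathcal N_X((0,x])\le\mathcal N_{X'}((0,(1+CT^{-2})x]). \tag{2.3}$$

Take $T$ large, depending on $u$. Then every block of $X'$ which starts in $(0,u/n)$, with shape in $O''$ and length in $(2/(L_0n),\,L_0u/(2n))$, gives a block counted by $G$.

It suffices to examine an arbitrary sequence of matrices $B'$, and we may pass to subsequences. Let the size of $B'$, divided by $n$, tend to $t\le1$. If $t=0$, the right side of (2.2) is eventually negative. Otherwise $\mathcal N_{X'}/n$ converges to a density $\rho=t\rho_t\le1$ with $|(\rho^3)'|\le C$. By (2.3), the right side of (2.2) is then at most

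$$(1-\varepsilon)u\rho(0)+Cu(v^{1/3}+T^{-2})-2\varepsilon+o(1).$$

Make the second term smaller than $\varepsilon/2$. If $u\rho(0)\le\varepsilon$, the whole expression is negative. If $u\rho(0)>\varepsilon$, convergence to $\mathrm{Sine}_1$ and Fatou's lemma give $\liminf\mathbb E\,G\ge(1-\varepsilon)u\rho(0)$. ∎

*Proof of Proposition 3.* Put $\varepsilon=\gamma^4$ and $\Gamma=\gamma^{-3}$. Fix an open set $O'\Subset O$ with $\pi_m(O')>1-\varepsilon$, and take $L_0$ from Lemma 4. We shall choose large constants $K\ge\Gamma$, $w_0\geq K$, $M$ and $C_1$, in this order. The Gaussian Poincaré inequality gives

$$\operatorname{Var}\operatorname{Tr}f(H)\le2\int f'^2\,d\mu. \tag{2.4}$$

*Step 1: intervals adapted to $\mu$.* Subdivide $3I$ dyadically. Select the maximal intervals $J$ with $|J|\ge w_0$ and $\mu(J)\ge|J|^2/K$. If $C_1$ is large, they have length at most $|I|/100$. By maximality,

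$$|J|^2/K\le\mu(J)<4|J|^2/K. \tag{2.5}$$

The rest of $3I$ consists of *sparse* dyadic intervals, with $w_0\le|J|<2w_0$ and $\mu(J)<|J|^2/K$.

Consider a sparse $J$ which meets $I$. By (2.4), the expected number of its levels with $n_i\ge M$ is at most

$$\min\{\,4w_0^2/K,\ C(\mu(3J)^2+\mu(3J))/M\,\}\le Cw_0^2M^{-1/2}\mu(3J).$$

To see the last inequality, distinguish $\mu(3J)\le\sqrt M$ from $\mu(3J)>\sqrt M$. For large $M$, the sparse intervals thus contribute at most $\gamma\mu(3I)$ to (2.1).

Discard a selected $J$ if $J\subset11J'$ and $|J|\le\gamma|J'|$ for another selected $J'$. The intervals discarded because of a given $J'$ have $\sum|J|^2\le11\gamma|J'|^2$. The discarded mass is therefore at most $C\gamma\mu(3I)$. For the remaining $J$, the intervals $3J$ overlap at most $C/\gamma$ times.

Let $x_J$ be the centre of $J$, and put

$$z_J=\int_{3I}\frac{d\mu(x)}{|J|^2+(x-x_J)^2}.$$

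Selected or sparse intervals no longer than $J$ have mean density at most $4|J|/K$, so together they contribute at most $C/K$ to $z_J$. If $J$ has not been discarded, a longer selected $J'$ contributes at most

$$C\gamma^{-2}K^{-1}|J'|^2\big/\big(|J'|^2+(x_J-x_{J'})^2\big).$$

Using $|J|^2\le|J||J'|$ and summing first over $J$, we get $\sum_J|J|^2z_J\le C\gamma^{-2}K^{-1}\sum_{J'}|J'|^2$. We may therefore also discard the intervals with $z_J>\Gamma/(20K)$, at a further cost $C\gamma\mu(3I)$.

Fix a remaining $J$ which meets $I$. Put

$$n=\Gamma|J|^2/K,\qquad u=\sqrt{K\Gamma},\qquad \bar g=u/\sqrt n=K/|J|.$$

The bound on $z_J$ gives $\mu(5J)\le n/2$. The number $n$ is as large as we wish if $w_0$ is large.

*Step 2: a deterministic subspace which carries the eigenvectors.* Let $0\le f\le1$ be smooth, equal to one on $3J$ and supported in $4J$, with $|f'|\le C/|J|$. Let $\bar f=\mathbb Ef(H)$. The Poincaré inequality gives

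$$\mathbb E\|f(H)-\bar f\|_2^2\le\mathbb E\sum_{i,j}\Big(\frac{f(E_i)-f(E_j)}{E_i-E_j}\Big)^2v_{ij}.$$

Here $v_{ij}\le2$ is the variance of a GOE matrix element between the fixed vectors $\psi_i$ and $\psi_j$, and $\sum_jv_{ij}\le\dim\mathcal L+1$.

Pairs with one level outside $2I$ contribute at most $Cn(1+\dim\mathcal L)/|I|^2\le Cn/K$. The other pairs contribute at most

$$C\,\mathbb E\Big[\mathcal N(4J)\sum_{E_j\in2I}\frac1{|J|^2+(E_j-x_J)^2}\Big].$$

Apply (2.4) to smooth majorants of the two factors, supported in $5J$ and $3I$. Their $L^2$ norms are at most $Cn$ and $C\Gamma/K$. Hence $\mathbb E\|f(H)-\bar f\|_2^2\le Cn\Gamma/K$.

Let $P$ be the spectral projection of $P_{\mathcal L}\bar fP_{\mathcal L}$ on $[1/2,1]$. It is deterministic, its range lies in $\mathcal L$, and its rank is at most $2\mu(4J)\le n$. For $E_i\in3J$,

$$\|P^\perp\psi_i\|\le2\|(1-P_{\mathcal L}\bar fP_{\mathcal L})\psi_i\|\le4\|P_{\mathcal L}^\perp\psi_i\|+2\|(f(H)-\bar f)\psi_i\|.$$

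Therefore

$$\Theta:=\mathbb E\sum_{E_i\in3J}\|P^\perp\psi_i\|^2\le C\mu^\perp(3J)+Cn\Gamma/K. \tag{2.6}$$

*Step 3: freezing the energy.* Let $E_j(s)$ be the eigenvalues of $H-sP$. The lag $d_j(s)=E_j(s)-E_j+s$ is nonnegative and nondecreasing in $s\geq 0$. For $s\le|J|/4$ we claim that

$$\mathbb E\sum_{j:\,[E_j-s,E_j]\subset2J}d_j(s)\le s\Theta+Cs^2n/|J|. \tag{2.7}$$

Take a cutoff $f_1$ as above, equal to one on $2J$ and supported in $3J$. Since $\|f_1(H-tP)-f_1(H)\|_2\le t\|f_1'\|_\infty\|P\|_2$, we have

$$\sum_j\int_{E_j(s)}^{E_j}f_1=\int_0^s\operatorname{Tr}Pf_1(H-tP)\,dt\ge s\operatorname{Tr}Pf_1(H)-Cs^2n/|J|.$$

On the other hand, $\sum_j\int_{E_j-s}^{E_j}f_1\le s\operatorname{Tr}f_1(H)+Cs^2\mathcal N(5J)/|J|$. Subtracting and taking expectations proves (2.7).

For almost every $E$, the Schur complement of $H-E$ onto the range of $P$ exists. It has the form $X_E=B_E+PWP$, with $B_E$ independent of the GOE matrix $PWP$. By the law of inertia,

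$$\mathcal N_{X_E}((0,s])=\#\{j:\ E_j(s)\le E<E_j\}. \tag{2.8}$$

The positive eigenvalues of $X_E$ are thus attached to consecutive labels $j$, and they satisfy

$$s_j=E_j-E+d_j(s_j). \tag{2.9}$$

Let $w$ be a cutoff equal to one on $J$ and supported in $\frac32J$. For $s=v\sqrt n\le v|J|$, (2.7) and (2.8) give

$$\frac1s\int w(E)\,\mathbb E\,\mathcal N_{X_E}((0,s])\,dE\ge\int w\,d\mu-\Theta-Cvn .$$

Take $v\le\min(\varepsilon,1/4,v_0(u))$, and apply Lemma 4 conditionally on $B_E$. Since $u/(vn)=\bar g/s$ and $|J|/\bar g\le n$, we obtain

$$\frac1{\bar g}\int w(E)\,\mathbb E\,G(X_E)\,dE\ge\int w\,d\mu-\Theta-C\varepsilon n. \tag{2.10}$$

Put $s'=(1+L_0)\bar g$. Call a label $j$ *slow* if $[E_j-s',E_j]\subset2J$ and $d_j(s')>\beta/\sqrt n$. Choose $\beta$ small, depending only on $O$, $O'$ and $L_0$. By (2.9), a block counted by $G(X_E)$ with $w(E)\neq 0$, none of whose labels is slow, comes from an $(O,1/(2L_0\sqrt n))$-good block of $H$.

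By (2.7), the expected number of slow labels is at most $(1+L_0)u\Theta/\beta+O(1)$, where $O(1)$ is bounded independently of $n$. By (2.8), a label $j$ can start a counted block only for $E\in[E_j-\bar g,E_j)$. Hence the left side of (2.10) is at most

$$\mathbb E\sum_{j\text{ good}}w(E_j)+(m+1)\,\mathbb E\#\{\text{slow labels}\}+O(1).$$

It follows that, for large $n$, the expected number of blocks starting in $J$ which are not good is at most $C\varepsilon n+C'u\Theta$. The constant $C'$ does not depend on $K$. We have $\varepsilon n\le\gamma\mu(J)$ and $un\Gamma/K\le\Gamma^{5/2}K^{-1/2}\mu(J)$. By (2.6), for large $K$ this expected number is therefore at most

$$C\gamma\mu(J)+CC'u\,\mu^\perp(3J). \tag{2.11}$$

*Step 4: the length.* At most $2R|J|$ levels of $J$ have $n_i\le R$. If $|J|\ge KR/\gamma$, this number is at most $2\gamma\mu(J)$. If $|J|<KR/\gamma$, then $1/(2L_0\sqrt n)\ge b/R$ for a suitable $b$, and (2.11) applies. Summing over $J$ proves (2.1). ∎

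## 3. A local potential contains a GOE matrix

We return to the billiard and work at energies $\lambda^2\asymp N$. We may assume $\delta\le1/100$. Put

$$\omega=\lambda^{-\delta},\qquad \ell=\omega\lambda .$$

By (1.5), $\sigma\le C\lambda^{1/2}\omega^2$. We write $X\prec X'$ for $X\le C(\log\lambda)^CX'$. An event is *overwhelming* if its complement has probability $O(\lambda^{-q})$ for every $q$. Functions on $\Omega$ are extended by zero, and $D=-i\nabla$.

Let $B_t$ be the disc of radius $t$ about the origin. Choose the origin and $r$ so that $\chi=1$ on $B_{10r}\Subset\Omega$. For $1\le j\le8$, let $\varphi_j\in C_c^\infty(B_{(j+1)r})$ be real and equal to one on $B_{jr}$.

Let $\hat a_+$ and $\hat a_-$ be real, smooth and even functions on the unit circle, supported in the directions of positive and of negative slope respectively. They will be chosen in Section 4. For small $\varepsilon_1>0$, extend them to real even functions $a_\pm\in C_c^\infty(\mathbb R^2)$ such that

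$$a_\pm(p)=\hat a_\pm(p/|p|)\ \text{ for }1\le|p|^2\le1+\varepsilon_1,\qquad \operatorname{supp}a_++\operatorname{supp}a_-\subset\{0<|\zeta|<2\}.$$

Let $\theta\in C_c^\infty(\{0<|\zeta|<2\})$ be real, even and equal to one on $\operatorname{supp}a_++\operatorname{supp}a_-$. Put $\theta_\lambda=\theta(D/\lambda)$. The part of the potential which we shall use is

$$Y=\varphi_5\,\theta_\lambda\xi',$$

where $\xi'$ is a white noise. It scatters neither forwards nor backwards.

Let $S(\zeta)=(1+|\zeta|^2/\kappa^2)^{-4}$ be the spectral density of $\xi_\kappa$. We have $\theta(\cdot/\lambda)^2\le CS$, and $S(D)^{1/2}\varphi_5S(D)^{-1/2}$ is bounded uniformly in $\kappa$. So the covariance of $Y$ is at most a constant times that of $\xi_\kappa$. Hence there is $c_0>0$ such that, for every $\tau\le c_0\sigma^2$,

$$V=U+\sqrt\tau\,Y\quad\text{in law}, \tag{3.1}$$

with $U$ a centred Gaussian potential independent of $Y$. Put $H_1=H_0+U$. For $E\in I_\lambda=[\lambda^2,(1+\varepsilon_1)\lambda^2]$, define

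$$\Lambda_{\rm f}=|D^2-E|+\lambda\ \text{ on }L^2(\mathbb R^2),\qquad \Lambda=|H_1-E|+\lambda,\qquad \Pi=\mathbf 1(|H_1-E|\le5\ell).$$

Since $\Lambda_{\rm f}(p+p')\le C(1+|p'|^2)\Lambda_{\rm f}(p)$, multiplication by a test function is bounded for the norm $\|\Lambda_{\rm f}^{1/2}\cdot\|$.

The next lemma follows the use of the noncommutative Khintchine inequality for random potentials in [18].

**Lemma 5.** *One has $\mathbb E\|\Lambda_{\rm f}^{-1/2}Yu\|^2\prec\|u\|^2$ for fixed $u$. With overwhelming probability, for all $E\in I_\lambda$,*

$$\|\Lambda_{\rm f}^{-1/2}U\Lambda_{\rm f}^{-1/2}\|\le\omega,\qquad \|U\|_\infty\le\lambda^C, \tag{3.2}$$

*the same bounds hold for $V$, and $\|\Lambda_{\rm f}^{-1/2}Y\Lambda_{\rm f}^{-1/2}\|\le\lambda^{-2/5}$.*

*Proof.* The operator $\mathbb E\,\xi_\kappa\Lambda_{\rm f}^{-1}\xi_\kappa$ is the Fourier multiplier $(2\pi)^{-2}S*\Lambda_{\rm f}^{-1}$. It is at most $C\log\lambda$, as one sees by splitting the integral at $|p|=2(\kappa+\lambda)$. Thus $\mathbb E\,V\Lambda_{\rm f}^{-1}V\prec\sigma^2\mathbf 1_\Omega$.

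Let $X=\Lambda_{\rm f}^{-1/2}V\Lambda_{\rm f}^{-1/2}$ and $q\ge4$. The noncommutative Khintchine inequality [19] and the Kato–Seiler–Simon inequality give

$$(\mathbb E\|X\|_q^q)^{1/q}\le C_q\|(\mathbb EX^2)^{1/2}\|_q\prec\sigma\|\mathbf 1_\Omega\Lambda_{\rm f}^{-1/2}\|_q\le C\sigma\lambda^{-1/2+1/q}.$$

By (3.1) and Jensen's inequality, these moment bounds hold for $U$ as well. They also hold for $Y$, with $\sigma$ replaced by a constant. Markov's inequality, on a grid of energies of mesh $\lambda$, gives the operator bounds. The supremum bound follows from the Sobolev embedding and Gaussian concentration. ∎

By (3.2), $|\langle u,Uu\rangle|\le\omega(\|\nabla u\|^2+3\lambda^2\|u\|^2)$. Hence $H_1$, and likewise $H_0+V$, obeys Weyl's law to leading order at energies of order $\lambda^2$. From now on we condition on a potential $U$ which satisfies (3.2).

**Lemma 6.** *For $\varphi\in C_c^\infty(\Omega)$ one has $\|\Lambda_{\rm f}^{1/2}\varphi\Lambda^{-1/2}\|\prec1$.*

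*Proof.* For $\eta\ge\lambda$, put $z=E+i\eta$ and $\Lambda_\eta=|D^2-E|+\eta$. We have

$$(D^2+U-z)\varphi u=\varphi(H_1-z)u-2\nabla\cdot(u\nabla\varphi)+u\Delta\varphi .$$

Apply $\Lambda_\eta^{-1/2}$, and use (3.2) and $|D|\le C\eta^{1/2}\Lambda_\eta^{1/2}$. This gives

$$\|\Lambda_\eta^{1/2}\varphi u\|\le C\eta^{-1/2}\|(H_1-z)u\|+C\eta^{1/2}\|u\|.$$

So $\|\Lambda_{\rm f}^{1/2}\varphi u\|\le C\|\Lambda^{1/2}u\|$ on each spectral shell $\eta\le\Lambda<2\eta$. On the subspace $\Lambda\ge\|U\|_\infty+\lambda^2$ the same bound holds, because there $\|\nabla u\|^2+\lambda^2\|u\|^2\le C\|\Lambda^{1/2}u\|^2$. Only $O(\log\lambda)$ shells lie below this subspace. ∎

For an operator with real kernel $A(x,y)$, the standard deviation of $\operatorname{Tr}AY$ is

$$\|A\|_Y=\big\|\theta_\lambda[\varphi_5(z)A(z,z)]\big\|_{L^2}.$$

An upper bound comes from the fact that two circles meet in at most two points, as in Zygmund's inequality [20]. For $\zeta/\lambda\in\operatorname{supp}\theta$, the circles $|p|^2=E$ and $|\zeta-p|^2=E$ cross transversally. Therefore

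$$\int\frac{dp}{\Lambda_{\rm f}(p)\Lambda_{\rm f}(\zeta-p)}\le C\lambda^{-2}\log^2\lambda .$$

The Cauchy–Schwarz inequality in Fourier space, followed by Lemma 6, gives

$$\|A\|_Y\prec\lambda^{-1}\|\Lambda_{\rm f}^{1/2}\varphi_5A\varphi_6\Lambda_{\rm f}^{1/2}\|_2\prec\lambda^{-1}\|\Lambda^{1/2}A\Lambda^{1/2}\|_2. \tag{3.3}$$

The main point is a converse: on the energy shell, the diagonal of a symmetric kernel controls the kernel off the diagonal.

**Lemma 7.** *There is $r'>0$, independent of $\lambda$, with the following property. Let $\varphi_0\in C_c^\infty(B_{r'})$ be real, and let $\alpha_\pm=a_\pm(D/\lambda)\varphi_0$. Then, for every real symmetric $A=\Pi A\Pi$,*

$$\|\alpha_+A\alpha_-^*\|_2\le C\|A\|_Y+\omega(\log\lambda)^C\|A\|_2. \tag{3.4}$$

*Proof.* We first replace the range of $\Pi$ by exact solutions of the Helmholtz equation. Let $\mathcal G$ be convolution with the real part of the outgoing fundamental solution of $D^2-E$, multiplied by a fixed smooth radial cutoff equal to one on $B_{20r}$. Its multiplier is $\mathrm{p.v.}\,(|p|^2-E)^{-1}$ convolved with a fixed Schwartz function, and is bounded by $C/\Lambda_{\rm f}(p)$.

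For $u=\Pi u$, put $Tu=u-\mathcal G\varphi_7(D^2-E)u$. Then $(D^2-E)Tu=0$ in $B_{7r}$. Moreover $(D^2-E)u=(H_1-E)u-Uu$, so (3.2) and Lemma 6 give

$$\|\Lambda_{\rm f}^{1/2}(Tu-u)\|\prec\omega\lambda^{1/2}\|u\|.$$

Put $A'=TAT^*$. By the first inequality in (3.3),

$$\|A'-A\|_Y+\|A'-A\|_2\prec\omega\|A\|_2 .$$

It is thus enough to prove (3.4) with $A'$ in its first two terms. The kernel $A'$ is symmetric and solves the Helmholtz equation in each variable on $B_{7r}\times B_{7r}$. By elliptic regularity, each of its derivatives is locally bounded there by $\lambda^C\|A\|_2$.

For a unit vector $\nu$, let $\phi_s(z)=A'(z+s\nu,z-s\nu)$. This function is even in $s$, and it satisfies

$$\Delta_z\,\partial_s^2\phi=-(\nu\cdot\nabla_z^\perp)^2(4E+\Delta_z)\,\phi. \tag{3.5}$$

To check this, take $\nu=(1,0)$. Let $p,p'$ be the momenta dual to $x,y$, and put $\zeta=p+p'$ and $k=p-p'$. The difference of the symbols of the two sides is

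$$|\zeta|^2k_1^2-\zeta_2^2(4E-|\zeta|^2)=(|p|^2-|p'|^2)(\zeta_1k_1-\zeta_2k_2)+2\zeta_2^2(|p|^2+|p'|^2-2E),$$

and the corresponding differential operator annihilates $A'$.

On the support of $\theta(\cdot/\lambda)$, the function

$$q(\zeta)=(\nu\cdot\zeta^\perp)\,(4E/|\zeta|^2-1)^{1/2}$$

is real, and its derivatives of order $j$ are $O(\lambda^{1-j})$. By (3.5),

$$(\partial_s^2+q(D)^2)\,\theta_\lambda\varphi_5\phi_s=\theta_\lambda|D|^{-2}e_s ,$$

where $e_s$ is supported in $5r\le|z|\le6r$ and bounded by $\lambda^C\|A\|_2$. Hence $\theta_\lambda\varphi_5\phi_s$ equals $\cos(sq(D))\theta_\lambda\varphi_5\phi_0$ plus a Duhamel term.

Choose $r'\le r/2$ with $r'\sup|\nabla q|\le r$. For $|s|\le r'$, nonstationary phase shows that the Duhamel term is $O(\lambda^{-\infty})\|A\|_2$ on $B_r$. Therefore

$$\|\theta_\lambda\varphi_5\phi_s\|_{L^2(B_r)}\le\|A'\|_Y+\lambda^{-1}\|A\|_2\qquad(|s|\le r'). \tag{3.6}$$

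The kernel of $\alpha_+A'\alpha_-^*$ is obtained by applying $a_+(D_x/\lambda)a_-(D_y/\lambda)$ to $\varphi_0(x)\varphi_0(y)A'(x,y)$. By the choice of $\theta$, we may insert $\theta((D_x+D_y)/\lambda)$, which is $\theta_\lambda$ acting on $z=(x+y)/2$. We may also insert the factor $\varphi_5(z)$ next to $A'$. The commutator of $\theta_\lambda$ with $\varphi_0(x)\varphi_0(y)$ has norm $O(1/\lambda)$. Integrating the square of (3.6) over $s\nu\in B_{r'}$ completes the proof. ∎

Fix $c>0$. Let $\mathcal L\subset\operatorname{ran}\Pi$ be the intersection of the spectral subspaces of $\Pi\alpha_+^*\alpha_+\Pi$ and $\Pi\alpha_-^*\alpha_-\Pi$ belonging to $[c,\infty)$. Both operators dominate $cP_{\mathcal L}$, so $\|\alpha_+A\alpha_-^*\|_2\ge c\|P_{\mathcal L}AP_{\mathcal L}\|_2$. By Lemma 7 there is a constant $c_1>0$ such that, for large $\lambda$ and all real symmetric $A=\Pi A\Pi$,

$$\|A\|_Y^2+2\omega^{3/2}\|A\|_2^2\ge2c_1\|P_{\mathcal L}AP_{\mathcal L}\|_2^2. \tag{3.7}$$

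This is an inequality between covariances. Let $W_\Pi$ be an independent GOE matrix on $\operatorname{ran}\Pi$. Then (3.7) says that $\Pi Y\Pi+\omega^{3/4}W_\Pi$ is, in law, the sum of $\sqrt{c_1}$ times a GOE matrix on $\mathcal L$ and an independent matrix.

We also have $\|\alpha_+\Lambda_{\rm f}^{-1/2}\|_2^2\le C\int a_+(p/\lambda)^2\Lambda_{\rm f}(p)^{-1}dp\prec1$. Together with Lemma 6, this gives

$$\dim\mathcal L\le c^{-1}\|\alpha_+\Pi\|_2^2\prec\lambda. \tag{3.8}$$

## 4. High-energy limit of the number of hidden states

Let $E$ run over a grid of mesh $\ell$ in $I_\lambda$, and let $I_E$ be the *window* of length $\ell$ centred at $E$. The windows cover $I_\lambda$, apart from end pieces which hold $o(\lambda^2)$ levels. By Weyl's law,

$$\sum_E\operatorname{rank}\Pi_E\le C_\Omega|I_\lambda|. \tag{4.1}$$

The number of states which the GOE component misses is $h_E=\operatorname{rank}\Pi_E-\dim\mathcal L_E$.

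**Proposition 8.** *Assume (C), and let $\varepsilon>0$. One can choose $\hat a_\pm$, $\varepsilon_1$, $\varphi_0$ and $c$, independently of $\lambda$, $\sigma$, $\kappa$ and $\tau$, so that $\mathbb E\sum_Eh_E\le\varepsilon|I_\lambda|$ for large $\lambda$. The expectation is over $U$, restricted to the event (3.2).*

*Proof.* We first show that most of $\operatorname{ran}\Pi_E$ consists of quasimodes of $H_0$. Let $\phi_j$ be the eigenfunctions of $H_0$, with eigenvalues $k_j^2$, and let $d(x)=\operatorname{dist}(x,\partial\Omega)$. We have

$$\sum_{k_j\le k}\phi_j(x)^2\le Ck^2,\qquad \sum_{|k_j-k|\le1}\phi_j(x)^2\le C\lambda\min(\lambda,1/d(x))\quad(k\le2\lambda). \tag{4.2}$$

The first bound follows from domination by the free heat kernel, and it implies the second when $d(x)\le1/\lambda$. When $d(x)>1/\lambda$, take a nonnegative even Schwartz function $f$ with $f(0)>0$ and Fourier support in $[-1,1]$. By finite propagation speed, the kernel of $\sum_\pm f(d(x)(\sqrt{H_0}\pm k))$ at $(x,x)$ has its free value, which is $O(\lambda/d(x))$.

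Put $\Lambda_0=|H_0-E|+\lambda$. For a large constant $C'$, let

$$s_E(x)=\sum_{k_j\le\lambda^{C'}}\frac{\phi_j(x)^2}{|k_j^2-E|+\lambda}.$$

By (4.2), $s_E\prec\min(\lambda,1/d)$ and $\sum_Es_E\prec\lambda^2/\ell$. Hence $\sum_E\int s_E^2\prec\lambda^2/\ell$.

Now $\mathbb E\langle\phi_i,U\phi_j\rangle^2\le\sigma^2\int\phi_i^2\phi_j^2$. So the compression of $\Lambda_0^{-1/2}U\Lambda_0^{-1/2}$ to the modes $k_j\le\lambda^{C'}$ has expected squared Hilbert–Schmidt norm at most $\sigma^2\int s_E^2$. By (3.2), the remainder has norm at most $1/\lambda$. Let $r_E$ be the number of eigenvalues of $\Lambda_0^{-1/2}U\Lambda_0^{-1/2}$ of modulus greater than $\omega$. Then

$$\mathbb E\sum_Er_E\prec\omega^{-2}\sigma^2\lambda^2/\ell\le C\omega\lambda^2. \tag{4.3}$$

On a subspace of $\operatorname{ran}\Pi_E$ of codimension at most $r_E$ we have

$$\|\Lambda_0^{-1/2}(H_0-E)u\|\le5\ell\lambda^{-1/2}\|u\|+\omega\|\Lambda_0^{1/2}u\|.$$

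Since $\|\Lambda_0^{1/2}u\|\le\|\Lambda_0^{-1/2}(H_0-E)u\|+\lambda^{1/2}\|u\|$, it follows that on this subspace

$$\|\Lambda_0^{-1}(H_0-E)u\|\le C\omega\|u\|. \tag{4.4}$$

The rest is the argument used for quantum ergodicity. We need two results from [13], in the form given in [21, (2.6) and Appendix A]. Neither requires ergodicity. Let $\mathrm{Op}$ denote quantization with Planck constant $1/\lambda$, and let $b\in C_c^\infty(T^*\Omega)$.

- *Local Weyl law.* For $f\in C_c^\infty(\mathbb R)$, $(2\pi/\lambda)^2\operatorname{Tr}\mathrm{Op}(b)f(H_0/\lambda^2)\to\int b\,f(|p|^2)\,dx\,dp$.
- *Egorov's theorem.* Let $b$ be supported outside the closed null set on which the billiard flow $\Phi$ is singular up to time $|t|$, and let $\varphi\in C_c^\infty(\Omega)$. Then $\varphi\,e^{itH_0/\lambda}\mathrm{Op}(b)e^{-itH_0/\lambda}\varphi=\mathrm{Op}(\varphi^2\,b\circ\Phi_t)+o(1)$ in norm.

Let $\mathcal S=\{(x,p):1\le|p|^2\le1+\varepsilon_1\}$. Let $\bar\alpha_\pm$ be the time average on $\mathcal S$ of $\varphi_0^2a_\pm^2$, which is the symbol of $\alpha_\pm^*\alpha_\pm$.

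Consider, for each $\lambda$, an orthonormal family of $n_\lambda$ vectors $u_j$. Suppose that each satisfies (4.4) for some $E\in I_\lambda$, and that $\|\alpha_+u_j\|^2<c$. Each $u_j$ is within $o(1)$ of the spectral subspace of $H_0$ for $I_\lambda+[-\lambda,\lambda]$, so $n_\lambda=O(\lambda^2)$. Pass to a subsequence along which $n_\lambda/\lambda^2$ converges and

$$(2\pi/\lambda)^2\sum_j\langle u_j,\mathrm{Op}(b)u_j\rangle\to\int b\,d\mathfrak m$$

for a measure $\mathfrak m$. By Bessel's inequality and the local and global Weyl laws,

$$\limsup\,(2\pi/\lambda)^2\sum_j\|(e-\mathrm{Op}(b))u_j\|^2\le\int_{\mathcal S}|e-b|^2\qquad(e=0,1).$$

The same bound holds with a cutoff $\varphi(x)$ in place of $b$. Thus $\mathfrak m$ is dominated by Lebesgue measure on $\mathcal S$, and its total mass is $\lim(2\pi/\lambda)^2n_\lambda$.

By (4.4), $e^{-itH_0/\lambda}u_j$ equals $u_j$ up to a phase and an error $o(1)$. Egorov's theorem, with $\varphi\uparrow1$, then shows that $\mathfrak m$ is invariant. Consequently $\int\bar\alpha_+\,d\mathfrak m\le c\,\mathfrak m(\mathcal S)$, and Markov's inequality gives

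$$\mathfrak m(\mathcal S)\le2\operatorname{vol}\{\bar\alpha_+\le2c\}.$$

The same holds for $\alpha_-$. The projections $\Pi_E$ split into eleven families of mutually orthogonal ones, so

$$\sum_Eh_E\le2\sum_Er_E+C\lambda^2\sum_\pm\operatorname{vol}\{\bar\alpha_\pm\le2c\}+o(\lambda^2). \tag{4.5}$$

It remains to choose the symbols. By (C), we can take $\hat a_\pm$ so that, outside an arbitrarily small fraction of trajectories, the closure of a trajectory meets both $\{x=0,\ \hat a_+\ne0\}$ and $\{x=0,\ \hat a_-\ne0\}$. We then fix $\varepsilon_1$, $\theta$ and $r'$, and take any $\varphi_0$ with $\varphi_0(0)\ne0$.

These trajectories enter both open sets $\{\varphi_0a_\pm\ne0\}$. On the invariant set $\{\bar\alpha_\pm=0\}$ the integral of $\varphi_0^2a_\pm^2$ vanishes, so almost no trajectory of that set enters $\{\varphi_0a_\pm\ne0\}$. For small $c$, the volumes in (4.5) are therefore an arbitrarily small fraction of $\operatorname{vol}\mathcal S=\pi|\Omega|\varepsilon_1$. Together with (4.3), this proves the proposition. ∎

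## 5. Universal correlations

Let $H=H_0+V$. Fix $\gamma$ and an open set $O$ with $\pi_m(O)>1-\gamma^4$. Take an open set $O'\Subset O$ with the same property, and let $M,b,C_1$ be given by Proposition 3 for $O'$. Apply Proposition 8 with $\varepsilon=\gamma/C_1$; this fixes $c_0$ and $c_1$. Finally put

$$g_0=M/\gamma,\qquad \sigma_0^2=c_0^{-1}\max(1,\,g_0^2/c_1).$$

We shall use (3.1) only with $\tau\le c_0\sigma_0^2$, so $\tau$ is bounded. In this section, a constant written in front of $\gamma$ depends only on $\Omega$ and $\delta$.

Let $Z$ be a bounded symmetric perturbation with

$$\|\Lambda^{-1/2}Z\Lambda^{-1/2}\|\le\lambda^{-1/3}. \tag{5.1}$$

By Lemmas 5 and 6, $Z=\sqrt\tau Y$ satisfies this with overwhelming probability. Call a level $E_i$ of $H_1+Z$ *near* if $|E_i-E|\le4\ell$, and *far* otherwise. For a near level we have $(H_1-E_i)\psi_i=-Z\psi_i$ and $\Lambda\le|H_1-E_i|+5\lambda$. On $\operatorname{ran}\Pi^\perp$ we also have $\Lambda\le C\omega^{-1}|H_1-E_i|$. It follows that

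$$\|\Lambda^{1/2}\psi_i\|\le C\lambda^{1/2},\qquad \|\Lambda^{1/2}\Pi^\perp\psi_i\|\le\lambda^{1/4}. \tag{5.2}$$

In particular $\|\Pi^\perp\psi_i\|\le\lambda^{-1/4}$, so that

$$\#\{\text{near levels}\}\le2\operatorname{rank}\Pi,\qquad \sum_{i\text{ near}}\|P_{\mathcal L}^\perp\psi_i\|^2\le h_E+2\lambda^{-1/2}\operatorname{rank}\Pi. \tag{5.3}$$

We cannot exclude that the local spacing is much smaller than the mean spacing. We shall therefore work on finitely many scales, and we begin by finding a smallest one.

**Lemma 9.** *The expected number of $i$ with $E_i\in I_\lambda$ and $E_{i+1}-E_i\le\lambda^{-7}$ is at most $(C\gamma+o(1))|I_\lambda|$.*

*Proof.* Take $\tau=1$. Let $S_i(Z)$ be the sum of the lowest $i$ eigenvalues of $H_1+Z$, where $i\le C\lambda^2$. It is concave in $Z$. Let $Y'$ be an independent copy of $Y$. The trial spaces spanned by $\psi_1,\dots,\psi_{i-1}$ and $\psi_i\pm\psi_{i+1}$ give

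$$2S_i(Y)-S_i(Y+tY')-S_i(Y-tY')\ge\big(2t|\langle\psi_i,Y'\psi_{i+1}\rangle|-(E_{i+1}-E_i)\big)_+ .$$

Now $Y\pm tY'$ has the law of $\sqrt{1+t^2}\,Y$. So the left side has expectation at most $it^2\,\mathbb E\|Y\|_\infty\le Ct^2\lambda^5$.

Take $t=\lambda^{-6}$. Suppose that $\psi_i$ and $\psi_{i+1}$ belong to near levels of some window, and that both lie within $1/10$ of its subspace $\mathcal L$. By (3.7), (3.3) and (5.2), the conditional variance of $\langle\psi_i,Y'\psi_{i+1}\rangle$ is then bounded below by a constant. If also $E_{i+1}-E_i\le\lambda^{-7}$, the right side has conditional expectation at least a constant times $t$. The two events thus occur together with probability $O(1/\lambda)$. The remaining labels are counted by (5.3), (4.1) and Proposition 8. ∎

Let $R=\lambda^{\delta'}$, where $\delta'$ is a sufficiently small absolute multiple of $\delta$. For $\lambda^{-8}\le g\le g_0$, divide the energy axis into cells $Q$ of length $g$, with centres $x_Q$. Put $f_0(x)=1/\cosh((x-x_Q)/g)$. Call $Q$ *overfull* if $\operatorname{Tr}f_0(H)>R$. Let $\mathcal B_Q=0$ if $Q$ is overfull, and otherwise let

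$$\mathcal B_Q=\#\{i:\ E_i\in Q,\ E_{i+M}-E_i\le g/2,\ \text{block } i\text{ is not }(O,0)\text{-good}\}.$$

**Lemma 10.** *Summing over the cells which meet a window, $\mathbb E\sum_Q\mathcal B_Q\le(C\gamma+o(1))|I_\lambda|$, uniformly in $g$.*

*Proof.* Take $\tau=g^2/c_1$ and condition on $U$. By (4.1) and Proposition 8, it suffices to show for each window that

$$\mathbb E\sum_{Q\cap I_E\ne\emptyset}\mathcal B_Q\le(C\gamma+o(1))\operatorname{rank}\Pi+CC_1h_E+o(1), \tag{5.4}$$

with $C$ absolute. If $h_E\ge\frac12\operatorname{rank}\Pi$, this follows from (5.3). Otherwise (3.8) gives $\operatorname{rank}\Pi\prec\lambda$, which we now assume.

*Step 1: a comparison operator.* Let $Y'$ and $Y''$ be independent copies of $Y$. Put

$$\hat Y=\Pi Y'\Pi+(Y''-\Pi Y''\Pi),\qquad \tilde Y=\hat Y+\omega^{3/4}W_\Pi,\qquad H^s=H_1+\sqrt\tau\,(\sqrt{1-s}\,Y+\sqrt s\,\tilde Y).$$

With overwhelming probability, $H^s-H_1$ satisfies (5.1) and has norm at most $\lambda^C$, for all $s\in[0,1]$. We have $H^0=H$ in law. By (3.7), $H^1/g=A+W$ in law, where $W$ is a GOE matrix on $\mathcal L$ and $A$ is independent of $W$.

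Let $\mathcal B'_Q$ count the labels $i$ such that

- $E_i\in3Q$ and $E_{i+M}-E_i\le g$;
- at most $100R$ levels lie within $g$ of $E_i$;
- block $i$ is not $(O',bg/(100R))$-good.

Apply Proposition 3, conditionally on $A$, to the interval $2I_E$ measured in units of $g$. A change of $W$ changes any level count by at most $2\dim\mathcal L$. So, by (5.3), $\mu(3I)\le4\operatorname{rank}\Pi$ for an overwhelming set of $A$, and the hypothesis on $|I|$ holds. The other $A$ are negligible, since $\sum_Q\mathcal B'_Q\le\lambda^C$. Using (5.3) again, we find that $\sum_Q\mathcal B'_Q(H^1)$ obeys the bound (5.4).

*Step 2: a smooth count.* Let $x_0<\dots<x_{n+1}$ be a grid of mesh $g/R^2$, with $9Q\subset[x_1,x_n]\subset 11Q$. Let $f_1,\dots,f_n$ be a smooth partition of unity on $[x_1,x_n]$, made of translates of one rescaled bump, with $f_a$ supported in $[x_{a-1},x_{a+1}]$. To any spectrum attach the vector $X=(\operatorname{Tr}f_a)_{0\le a\le n}$.

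Suppose that two spectra have $|X-X'|_\infty\le1/(4n)$. With $\vartheta=\sum_{E_i<x_1}f_1(E_i)$, we have

$$\mathcal N([x_1,x_a])\le X_1+\dots+X_a-\vartheta\le\mathcal N([x_1,x_{a+1}]).$$

Let $k$ be the integer nearest to $\vartheta'-\vartheta$. Since counts are integers, for all $a$

$$\mathcal N([x_1,x_a])\le\mathcal N'([x_1,x_{a+1}])+k,\qquad \mathcal N'([x_1,x_a])+k\le\mathcal N([x_1,x_{a+1}]).$$

After a common shift of labels, the two spectra therefore agree in $7Q$ to within $2g/R^2$. This is much smaller than $bg/R$. Hence $\mathcal B_Q$ of either spectrum is at most $\mathcal B'_Q$ of the other.

Let $\Psi_0(y)$ be the maximum of $\mathcal B_Q$ over all spectra with $|X-y|_\infty<1/(8n)$, and zero if there is none. Let $\Psi$ be $\Psi_0$ mollified over a distance $1/(8n)$ in each coordinate. Then

$$\mathcal B_Q\le\Psi(X)\le\mathcal B'_Q. \tag{5.5}$$

Moreover $\Psi$ vanishes for $y_0>R+1$, and its first two derivatives are bounded by $R^C$. Here and below the exponents of $R$ are absolute.

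*Step 3: interpolation.* Let $\Phi=\Psi(X)$, regarded as a function of the operator. In the eigenbasis of $H^s$, its second derivative in a direction $Z$ is

$$\Phi''[Z]=\sum_{a,a'}\partial_a\partial_{a'}\Psi\sum_{i,j}f_a'(E_i)f_{a'}'(E_j)Z_{ii}Z_{jj}+\sum_a\partial_a\Psi\sum_{i,j}\frac{f_a'(E_i)-f_a'(E_j)}{E_i-E_j}Z_{ij}^2. \tag{5.6}$$

For all $a$ we have

$$|f_a'|\le R^Cg^{-1}f_0,\qquad \Big|\frac{f_a'(x)-f_a'(y)}{x-y}\Big|\le R^Cg^{-1}\,\frac{f_0(x)+f_0(y)}{g+|x-y|}. \tag{5.7}$$

In particular $|\Phi''[Z]|\le R^Cg^{-2}\|Z\|^2$, so the complement of an overwhelming event may be ignored. Gaussian integration by parts gives

$$\frac d{ds}\mathbb E\,\Phi(H^s)=\frac\tau2\,\mathbb E\big(\langle\Phi''[\tilde Y]\rangle-\langle\Phi''[Y]\rangle\big). \tag{5.8}$$

Here $\langle\cdot\rangle$ averages over independent copies of $Y$ and $\tilde Y$, with $H^s$ fixed.

For near $i$ and $j$, (3.3) and (5.2) show that $Y_{ij}$ has standard deviation $\prec1$, and that $(Y-\Pi Y\Pi)_{ij}$ has standard deviation $\prec\lambda^{-1/4}$. On near indices, therefore,

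$$|\langle\hat Y_{ij}\hat Y_{kl}\rangle-\langle Y_{ij}Y_{kl}\rangle|\prec\lambda^{-1/4},\qquad |\langle\tilde Y_{ij}\tilde Y_{kl}\rangle-\langle Y_{ij}Y_{kl}\rangle|\prec\omega^{3/2}. \tag{5.9}$$

For the far levels we claim that, if $|E_i-E|\le\ell$,

$$\Big|\sum_{j\text{ far}}\frac{\langle\tilde Y_{ij}^2\rangle-\langle Y_{ij}^2\rangle}{E_j-E_i}\Big|\prec\omega^{1/2}. \tag{5.10}$$

The matrix $W_\Pi$ contributes at most $\omega^{3/2}(1+\operatorname{rank}\Pi)/\ell\prec\omega^{1/2}$. We may thus replace $\tilde Y$ by $\hat Y$.

For $z=E_i+i\eta$ with $\omega\ell\le\eta\le\ell$, (5.1) and a Neumann series give

$$\|\Lambda^{1/2}(H^s-z)^{-1}\Lambda^{1/2}\|\le C\lambda/\eta,\qquad \|\Lambda^{1/2}[(H^s-z)^{-1}-(H_1-z)^{-1}]\Lambda^{1/2}\|\le\omega. \tag{5.11}$$

By Lemmas 5 and 6, $\langle\|\Lambda^{-1/2}Yu\|^2\rangle\prec\|u\|^2$, and the same holds for $\hat Y$.

Write $x=E_j-E_i$ and take $\eta=\omega\ell$. In (5.10), replace $1/x$ by $x/(x^2+\eta^2)$ and extend the sum to all $j$. By (5.9), the added near terms are $\prec\lambda^{-1/4}\lambda/\eta\le\omega$. Each far weight changes by at most $C\omega^2\ell/(x^2+\ell^2)$. By (5.11) at height $\ell$, these changes amount to $\prec\omega^2\lambda/\ell=\omega$.

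The new sum is the difference of the averages of $\operatorname{Re}\,(Z\psi_i,(H^s-z)^{-1}Z\psi_i)$ for $Z=\hat Y$ and for $Z=Y$. By (5.11) and (5.2), replacing $H^s$ by $H_1$ and $\psi_i$ by $u=\Pi\psi_i$ costs $\prec\omega$. After these replacements the two averages are equal, because $\hat Yu=\Pi Y'u+\Pi^\perp Y''u$ and $\Pi$ commutes with $H_1$. This proves (5.10).

We now insert (5.7), (5.9) and (5.10) in (5.8). The values of $f_0$ at levels further than $g\log^2\lambda$ from $x_Q$ add up to $O(\lambda^{-\infty})$. Also $\sum_if_0(E_i)\le R+1$ on the support of $\Psi$. Since $\tau=g^2/c_1$ and $g\le g_0$, we obtain

$$\Big|\frac d{ds}\mathbb E\,\Phi(H^s)\Big|\prec R^C\omega^{1/2}\,\mathbb E\sum_{j\text{ near}}\frac g{g+|E_j-x_Q|}+O(\lambda^{-\infty}).$$

The sum of this over the cells of the window is $\prec R^C\omega^{1/2}\operatorname{rank}\Pi+O(\lambda^{-\infty})$. Choose $\delta'$ so that $R^C\le\omega^{-1/4}$. Then (5.5) and Step 1 give (5.4). ∎

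*Proof of Theorem 1.* Put $g_k=g_0R^{-k/2}$, and stop at the first $k_*$ with $g_{k_*}\le\lambda^{-7}$. The number $k_*$ is bounded in terms of $\delta$. We classify the levels of $I_\lambda$ by the size of $E_{i+M}-E_i$.

- At most $2M|I_\lambda|/g_0+M=2\gamma|I_\lambda|+M$ levels have $E_{i+M}-E_i>g_0/2$.
- Those with $E_{i+M}-E_i\le g_{k_*}/2$ are counted by Lemma 9.
- Every other level has $g_{k+1}/2<E_{i+M}-E_i\le g_k/2$ for some $k<k_*$. A cell of length $g_k$ holds at most $CM\sqrt R$ such levels. By Weyl's law, at most $C\lambda^2/R$ cells are overfull. So only $o(\lambda^2)$ of these levels lie in overfull cells, and Lemma 10 applies to the rest.

By Weyl's law, the first $N$ levels, apart from at most $C\gamma N$ of them, are covered by finitely many intervals $I_\lambda$ with $\lambda^2\asymp N$ and total length $O(N)$. Hence, for large $N$,

$$\mathbb E\,\#\{i\le N:\ \varsigma_i\notin O\ \text{ or }\ E_{i+1}-E_i\le N^{-4}\}\le C\gamma N, \tag{5.12}$$

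where $C$ depends only on $\Omega$ and $\delta$. In particular it does not depend on $m$.

Let $F$ be continuous on $\Sigma_{m_0}$. For $m>m_0$, let $O\subset\Sigma_m$ consist of the shapes with all gaps positive for which the average of $F$ over the $m-m_0+1$ sub-blocks differs from $\int F\,d\pi_{m_0}$ by less than $\gamma$. This set is open. By the ergodicity of $\mathrm{Sine}_1$, $\pi_m(O)>1-\gamma^4$ for large $m$. Averaging over $i$ and using (5.12), we get

$$\limsup_{N\to\infty}\mathcal D_N\le\gamma+C\gamma\|F\|_\infty .$$

Since $\gamma$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 2.* By scaling, $\mathcal H_L$ has the same spectrum in law as the renormalized operator $-\Delta+\sigma\xi$ in $\Omega$ with $\sigma=L$, up to a factor and a shift. Neither affects the shapes.

We recall the construction of this operator [15,16]. Put $X_\kappa=(1-\Delta)^{-1}\xi_\kappa$, $c_\kappa=\mathbb E|\nabla X_\kappa|^2$ and $Z_\kappa=|\nabla X_\kappa|^2-c_\kappa$. Under the substitution $u=e^{-\sigma X_\kappa}v$, the Rayleigh quotient of $H_0+\sigma\xi_\kappa+\sigma^2c_\kappa$ becomes

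$$\frac{\int e^{-2\sigma X_\kappa}\big(|\nabla v|^2+(\sigma X_\kappa-\sigma^2Z_\kappa)v^2\big)}{\int e^{-2\sigma X_\kappa}v^2},\qquad v\in H_0^1(\Omega). \tag{5.13}$$

As $\kappa\to\infty$, the pair $(X_\kappa,Z_\kappa)$ converges locally in $C^{1/2}\times C^{-1/4}$ to a pair $(X,Z)$. The quotient (5.13) with $(X,Z)$ defines the renormalized operator.

The stationary fields $X-X_\kappa$ and $Z-Z_\kappa$ have spectral densities at most $C\kappa^{-1/5}(1+|\zeta|)^{-15/4}$ and $C\kappa^{-1/5}(1+|\zeta|)^{-7/4}$. By hypercontractivity and the Besov embedding, their expected local norms in $C^{1/2}$ and $C^{-1/4}$ are $O(\kappa^{-1/10})$.

We have $|\int Zv^2|\le C\|Z\|_{C^{-1/4}}\|v\|_{H^{1/2}}^2$, and multiplication by a $C^{1/2}$ function is continuous on $C^{-1/4}$. Fix $\sigma$ and take $\kappa=N^{100}$. The min–max principle shows that, with probability tending to one, the first $N+m$ eigenvalues of the two operators differ by at most $N^{-8}$.

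By (5.12), if $\sigma\ge\sigma_0$, all but an expected fraction $C\gamma$ of the blocks of the smoothed operator have length greater than $N^{-4}$. The shapes of these blocks change by $o(1)$. Theorem 2 now follows from Theorem 1 with $\chi\equiv1$. ∎

## 6. Conclusion

In two dimensions, a weak Gaussian potential acts on most of an energy shell as a GOE matrix plus an independent remainder, up to errors which do not affect the spacings. Since the short-distance correlations do not depend on the deterministic part, this lower bound is enough. It gives Wigner–Dyson spacing ratios in rectangles, rational polygons and ergodic billiards, with an error that is small as soon as the strength of the noise is a large constant.

The statements are averaged over labels and are invariant under a change of scale. They do not determine the local density of states, which Weyl's law does not control for such weak disorder. Nor do they prove the conjecture of Bohigas, Giannoni and Schmit [22], since they hold equally for a rectangle. Non-Gaussian potentials, and the crossover which one expects when $\sigma$ is of order one, are not treated here.
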